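# A Second Moment Proof of the XOR Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove Yao's XOR Theorem, in the form stated by Boneh, Lipton and Szemerédi, by a short induction. The inductive step consists of the Cauchy–Schwarz inequality and the variance of an average. If a circuit computes the XOR of $m$ independent copies of $f$ with probability at least $\frac12+\epsilon$, then a plain majority of $\lceil m/\epsilon^2\rceil$ of its restrictions, some of them negated, computes $f$ with error below $2\ln(1/\epsilon)/m$. A majority of nearly this accuracy can be found efficiently from random labeled examples of $f$. It follows that weak learning implies strong learning under the uniform distribution, for classes closed under polynomially long XORs.

## 1 Introduction

Yao's XOR Theorem [Yao82] is a basic tool for turning mild average-case hardness into strong average-case hardness. Boneh, Lipton and Szemerédi [BLS], extending [BL93], proved it by an entropy argument and applied it to learning. This paper gives a simpler proof, which also improves their bound. We use their terminology. All random choices are uniform and independent.

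**Definition 1** *The $m$-th duplication of $f:\{0,1\}^n\to\{0,1\}$ is the function*
$$f_m(x_1,\ldots,x_m)=f(x_1)\oplus\cdots\oplus f(x_m)$$
*of $m$ blocks $x_1,\ldots,x_m\in\{0,1\}^n$.*

**Theorem 2** *Let $f:\{0,1\}^n\to\{0,1\}$, $m\ge1$ and $\epsilon>0$. Suppose that a circuit $C$ satisfies $\Pr[C=f_m]\ge\frac12+\epsilon$. Then there is a circuit $D$ with*
$$\Pr[D\ne f]<\frac{2\ln(1/\epsilon)}{m}<\frac1{\epsilon\sqrt m}.$$
*It is a majority of $\lceil m/\epsilon^2\rceil$ copies of $C$, each possibly negated and with all blocks but one fixed.*

For $m=n^d$, $\epsilon=n^{-c}$ and $C$ of polynomial size, the circuit $D$ has polynomial size and $\Pr[D=f]>1-1/n^{d/2-c}$. This is the XOR Theorem as stated in [BLS].

The application concerns learning a class $\mathcal F$ of boolean functions under the uniform distribution. A learner has access to a target in $\mathcal F$ on $n\ge 2$ variables, runs in time polynomial in $n$ and $\ln\frac1\delta$, and outputs a circuit. It is *weak* if, for some constant $k\geq 1$, the circuit has accuracy at least $\frac12+n^{-k}$ with probability at least $1-\delta$. The class is *strongly learnable* if error below $n^{-a}$ can be achieved in the same sense for every constant $a$.

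The boosting methods of [Sch90, Fre90] change the input distribution, so they do not apply here. Using the XOR Theorem instead is the idea of [BL93, BLS], and we recover their conclusion for classes closed under polynomially long XORs. Prairie and Tan [PT26] obtain such a booster, with logarithmic dependence on the advantage, from the list decoder of [IJKW10].

Several proofs of the XOR Theorem are known. The closest to ours is Levin's [Lev87], as presented in [GNW95]. From it we take the induction on the number of blocks and the sampled average $S$ of Section 2. In that proof one shows, by a Chernoff bound and a union bound, that $S$ is accurate on all inputs at once. One then rescales $S$ by the inductive bound and rounds it randomly to a bit. Majority voting over restrictions of $C$ is also used in [BLS], where the analysis needs subadditivity of entropy, an inequality of Csiszár and a Chernoff bound.

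Other proofs go through a hard-core set [Imp95], through hard sets that depend on the circuit [HS11], or through a direct product theorem and Goldreich–Levin decoding [GNW95, IJKW10]. Most recently, Viola [Vio26] gave short proofs based on majority and on a randomized variant of it, used as a device that amplifies the small mean of independent samples. (Our account of that report rests on its opening and on its author's summary.)

The proof below dispenses with these steps. It never shows that a sample is accurate, and it never estimates the mean of a majority. It uses only the classical second moment inequality: a random variable with mean $\mu>0$ is positive with probability at least $\mu^2$ divided by its second moment. Since the second moment of $S$ is bounded by the induction hypothesis, this one inequality completes the step. We have not found this argument in the literature.

There is a cost in parameters, although it does not affect the theorems of [BLS]. If $f$ cannot be computed with accuracy above $\rho$, our bound on the correlation with $f_m$ has main term $\rho^{m/2}$, whereas Levin's has the optimal $(2\rho-1)^m$. For $\rho$ near $1$ this is a factor of about four in $m$. For $\rho$ near $\frac12$ our bound is much weaker. We also do not match the circuit sizes of [Vio26].

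Section 2 contains the induction. Section 3 derives Theorem 2 and makes it constructive. Section 4 treats learning.

## 2 The Main Lemma

Write output bits as signs $\pm1$, so that XOR becomes multiplication. Let $K=\{0,1\}^n$, fix $f:K\to\{\pm1\}$, and put $f_0=1$. For $C:K^m\to\{\pm1\}$ let
$$\mu(C)=\mathrm E[Cf_m]=2\Pr[C=f_m]-1,$$
and let $C_x$ denote $C$ with its first block fixed to $x$. A *vote* of $C$ is a function on $K$ obtained from $C$ or $-C$ by fixing all blocks but one. The *majority* of $w\ge1$ votes, not necessarily distinct, is the sign of their sum, with $\operatorname{sgn}0=1$.

**Lemma 3** *Let $0<\rho\le1$. If every majority of $w$ votes of $C$ agrees with $f$ on at most a $\rho$ fraction of $K$, then*
$$\mu(C)^2\le\rho^m+\frac mw .$$

**Proof** We use induction on $m$. For $m=0$ both sides equal $1$. Let $m\ge1$, and negate $C$ if necessary so that $\mu(C)\ge0$. Choose $x\in K$ and $y_1,\ldots,y_w\in K^{m-1}$ at random, and put
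$$S=\frac1w\sum_{r=1}^w C(x,y_r)\,f_{m-1}(y_r).$$
By the Cauchy–Schwarz inequality,
$$\mu(C)=\mathrm E[f(x)S]\le \mathrm E\big[\,|S|\cdot\mathbf 1_{f(x)S>0}\big]\le\sqrt{\Pr[f(x)S>0]\cdot \mathrm E[S^2]}. \tag{1}$$

For fixed $y_1,\ldots,y_w$, the sign of $S$ is a majority of $w$ votes. Hence $\Pr[f(x)S>0]\le\rho$.

For fixed $x$, the variable $S$ is an average of $w$ independent signs of mean $\mu(C_x)$, so its variance is at most $1/w$. Hence
$$\mathrm E[S^2]\le \mathrm E_x\big[\mu(C_x)^2\big]+\frac1w. \tag{2}$$

Every vote of $C_x$ is a vote of $C$, so by induction the right side of (2) is at most $\rho^{m-1}+m/w$. Now (1) gives $\mu(C)^2\le\rho\,(\rho^{m-1}+m/w)\le\rho^m+m/w$. □

Informally, if $S$ often has the wrong sign then it must be large in order to attain its correlation with $f$. This means that fixing one block can increase the correlation of $C$. Correlations are at most $1$, so this cannot continue for long.

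## 3 Proof of the XOR Theorem

Set $w=\lceil m/\epsilon^2\rceil$ and $\rho=\epsilon^{2/m}$. The hypothesis of Theorem 2 says that $\mu(C)\ge2\epsilon$. In particular, $\epsilon\le\frac12$ and $\rho<1$.

**Proof of Theorem 2** We have $\mu(C)^2\ge4\epsilon^2$, while $\rho^m+m/w\le2\epsilon^2$. By Lemma 3, some majority $D$ of $w$ votes has accuracy above $\rho$. Since $1-e^{-t}\le t$,
$$\Pr[D\ne f]<1-\epsilon^{2/m}\le\frac{2\ln(1/\epsilon)}m .$$
The second inequality of the theorem holds because $2\ln z<z$ for all $z>0$, and $m\ge\sqrt m$. □

This completes the proof of the XOR Theorem. In [BLS] the circuit $D$ is also constructed from random examples. Our induction gives this too, once we count the accurate majorities.

A *trial at position $i$* chooses $u\in K^{i-1}$ and $y_1,\ldots,y_w\in K^{m-i}$ at random, and returns the two majorities
$$x\mapsto\operatorname{sgn}\Big(\pm\sum_{r=1}^w C(u,x,y_r)\,f_{m-i}(y_r)\Big).$$
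It needs at most $mw$ random labeled examples of $f$. Let $\eta_i(C)$ be the probability that at least one of the two has accuracy above $\rho$.

**Lemma 4** *For all $m\ge0$, $w\ge1$, $0<\rho\le1$ and $C:K^m\to\{\pm1\}$,*
$$\mu(C)^2\le\rho^m+\frac mw+\sum_{i=1}^m\eta_i(C).$$

**Proof** The case $m=0$ is as before. Negating $C$ changes neither side, so assume $\mu(C)\ge0$ and define $S$ as in Lemma 3. Inequalities (1) and (2) did not use the hypothesis of that lemma.

The sign of $S$ is one of the outputs of a trial at position $1$, so $\Pr[f(x)S>0]\le\rho+\eta_1(C)$. As $|S|\le1$, inequality (1) gives
$$\mu(C)^2\le\rho\,\mathrm E[S^2]+\eta_1(C).$$
For $i\ge2$ the definition of a trial gives $\eta_i(C)=\mathrm E_x[\eta_{i-1}(C_x)]$. By (2) and induction,
$$\mathrm E[S^2]\le\rho^{m-1}+\frac mw+\sum_{i=2}^m\eta_i(C).$$
Substituting, and using $\rho\le1$, proves the lemma. □

**Theorem 5** *Under the hypothesis of Theorem 2, a randomized algorithm that is given $C$, $\epsilon$, $\delta\in(0,1)$ and random labeled examples of $f$ can find, with probability at least $1-\delta$, a majority $D$ of $\lceil m/\epsilon^2\rceil$ votes with*
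$$\Pr[D\ne f]<\frac{2\ln(1/\epsilon)+\frac12}{m}<\frac1{\epsilon\sqrt m}.$$
*Its running time is polynomial in $n$, $m$, $1/\epsilon$, $\ln\frac1\delta$ and the size of $C$.*

**Proof** With $w$ and $\rho$ as at the start of this section, Lemma 4 gives $\sum_i\eta_i(C)\ge2\epsilon^2$. Run $R=\lceil\epsilon^{-2}\ln(2/\delta)\rceil$ trials at each position, producing a list of $L=2mR$ circuits. The probability that none has accuracy above $\rho$ is
$$\prod_i(1-\eta_i(C))^R\le e^{-2\epsilon^2R}\le\delta/2 .$$

Output the circuit in the list that makes the fewest mistakes on $T=\lceil8m^2\ln(4L/\delta)\rceil$ fresh examples. Hoeffding's inequality [Hoe63] states that an average of $T$ independent $\{0,1\}$-valued variables deviates from its mean by $t$ or more with probability at most $2e^{-2Tt^2}$. So, except with probability $\delta/2$, all $L$ empirical errors are within $1/(4m)$ of the true errors.

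If neither failure occurs, the output has error below $1-\rho+1/(2m)$, which gives the first inequality. The second holds because $z-2\ln z\ge2-2\ln2>\frac12$ for all $z>0$. □

## 4 Application to learning

Following [BL93, BLS], we run the weak learner on a duplication of the target. The duplication must therefore belong to the class.

**Definition 6** *A class $\mathcal F$ is closed under $\mathrm{poly}$-$\oplus$ if, for every integer $b\ge1$ and every $f\in\mathcal F$ on $n$ variables, the duplication $f_{n^b}$ belongs to $\mathcal F$.*

**Theorem 7** *Let $\mathcal F$ be closed under $\mathrm{poly}$-$\oplus$. If $\mathcal F$ has a weak learner under the uniform distribution, then $\mathcal F$ is strongly learnable under the uniform distribution. If the weak learner uses only random examples, so does the strong learner.*

**Proof** Let the weak learner have advantage $N^{-k}$ on targets with $N$ variables, and let the desired error be $n^{-a}$ with $a>0$. Fix a positive integer $b$ such that $2^{b-a-1}\ge2k(b+1)+1$, and put $m=n^b$.

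Run the weak learner on $f_m$ with confidence parameter $\delta/2$. A random example of $f_m$ is assembled from $m$ random examples of $f$, and a query to $f_m$ is answered by $m$ queries to $f$. With probability at least $1-\delta/2$ we obtain a polynomial-size circuit $C$ with advantage at least $\epsilon=(nm)^{-k}=n^{-k(b+1)}$.

Apply Theorem 5 to $C$ with confidence parameter $\delta/2$. This takes polynomial time and uses only random examples. With overall probability at least $1-\delta$, the resulting circuit has error below
$$\frac{2k(b+1)\ln n+\frac12}{n^b}\le\frac{2k(b+1)+1}{n^{b-1}}\le n^{-a},$$
where the last step uses $n\ge2$ and the choice of $b$. □

The logarithm in Theorem 5 matters here. The weak learner sees $nm$ variables, so its advantage $\epsilon$ shrinks as $m$ grows, and the bound $1/(\epsilon\sqrt m)$ alone would not suffice.

## References

[BL93] D. Boneh, R. J. Lipton, "Amplification of weak learning under the uniform distribution", in COLT 1993, pp. 347–351.

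[BLS] D. Boneh, R. J. Lipton, E. Szemerédi, "Amplification of weak learning under the uniform distribution", manuscript extending [BL93].

[Fre90] Y. Freund, "Boosting a weak learning algorithm by majority", in COLT 1990.

[GNW95] O. Goldreich, N. Nisan, A. Wigderson, "On Yao's XOR-Lemma", ECCC TR95-050, 1995.

[Hoe63] W. Hoeffding, "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association, 58:13–30, 1963.

[HS11] T. Holenstein, G. Schoenebeck, "General hardness amplification of predicates and puzzles", in TCC 2011. Also arXiv:1002.3534.

[IJKW10] R. Impagliazzo, R. Jaiswal, V. Kabanets, A. Wigderson, "Uniform direct product theorems: simplified, optimized, and derandomized", SIAM Journal on Computing, 39(4):1637–1665, 2010.

[Imp95] R. Impagliazzo, "Hard-core distributions for somewhat hard problems", in 36th IEEE FOCS, pp. 538–545, 1995.

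[Lev87] L. A. Levin, "One-way functions and pseudorandom generators", Combinatorica, 7(4):357–363, 1987.

[PT26] A. Prairie, L.-Y. Tan, "Boosting with list-decodable codes", arXiv:2607.05791, 2026.

[Sch90] R. E. Schapire, "The strength of weak learnability", Machine Learning, 5(2):197–227, 1990.

[Vio26] E. Viola, "Revisiting the XOR lemma", ECCC TR26-033, Revision 1, August 2026. First version: "Simple XOR lemma", March 2026.

[Yao82] A. C. Yao, "Theory and applications of trapdoor functions", in 23rd IEEE FOCS, pp. 80–91, 1982.
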